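# A Cube-Root Law for Safe Data Collection in Tree MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Mukherjee, Hanna and Nowak (2024) study data collection for policy evaluation when the behavior policies must retain a $1-\alpha$ fraction of a baseline's constraint value. Their algorithm, SaVeR, is compared with one particular safe oracle. We determine how close any safe strategy can come to the best safe design. Let $N$ be the number of state-action pairs, $K$ the number of episodes, and $\rho$ the tolerated loss of constraint value per episode. Put $X=N/(\rho^2K)$. In bandits and tree MDPs whose baseline is the safest policy, the minimax ratio of mean squared errors is $1+\min\{X^{1/3},\rho^{-1/2}\}$, up to logarithmic and depth factors. In DAG MDPs it is $1+\min\{X,\rho^{-1}\}$. We also find the rate in trees whose baseline is not the safest policy. The lower bounds cover every estimator and hold with known variances. They imply that no safe strategy is within a constant factor of all the others.

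## 1 Introduction

A well-chosen behavior policy can evaluate a target policy more accurately than the target itself. In a live system, however, collecting data uses up a safety budget. A good design samples less where samples are costly, and those costs must be learned from the same budget.

Mukherjee et al. (2024) formalize this problem for tabular MDPs. Their safe oracle knows all variances. After a short exploration phase, it alternates between the baseline and the unconstrained variance-minimizing policy. With $n$ samples, they bound the mean squared error (MSE) of SaVeR by an upper bound on this oracle's MSE plus $\widetilde O(n^{-3/2})$. Both methods use constraint values to decide when to fall back to the baseline, but not to decide what to sample. This leaves two questions.

> *1) Can one safe strategy compete with the best safe strategy on every instance?*
>
> *2) If not, what factor must it lose, and does tree structure reduce that factor?*

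We answer both whenever $\rho^2K$ exceeds a logarithmic threshold. Our contributions are the following.

**(1)** We prove that every safe strategy loses a factor of order $\min\{X^{1/3},\rho^{-1/2}\}$ on some bandit whose baseline is the safest action. The competitor can itself be taken safe on all instances.

**(2)** We give a matching algorithm for all tree MDPs, including those with stochastic transitions. It rests on an inequality that bounds the loss from planning with incorrect costs in a tree. Both bounds extend to baselines that are not the safest policy.

**(3)** We show that one state with several parents raises the exponent from $1/3$ to $1$, and that this is the worst case over DAGs.

Related work is discussed in Appendix A.1.

## 2 Preliminaries

We consider a layered (DAG) MDP with root $s_1$, at most $L$ levels, at most $N$ state-action pairs, and known transitions $P$. Every state is reachable, and action sets may depend on the state. The MDP is a *tree* if each state $s\ne s_1$ has exactly one parent pair $x_s$. A bandit is a tree with one level. The baseline $\pi_0$ always takes action $0$.

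A visit to $x=(s,a)$ yields a reward from $\mathcal N(\mu(x),\sigma^2(x))$ and a constraint value from $\mathcal N(\mu^c(x),\sigma_c^2(x))$. All draws are independent, and $\mu^c\ge0$. We choose units so that $\sum\mu^c\le1$ and $\sum\sigma_c^2\le1$ along every trajectory. Discounting can be absorbed into these parameters.

The learner knows a *specification*: $P$, the target policy $\pi$, all variances, $K$, $\alpha$, and $V_0=V_c^{\pi_0}(s_1)$. An *instance* is a compatible choice of the unknown means $(\mu,\mu^c)$. A *strategy* adaptively chooses randomized behavior policies $b_1,\dots,b_K$ and outputs an estimate $Y$. Its MSE is $\mathcal L=\mathbb E(Y-V^\pi(s_1))^2$.

Put $\rho=\alpha V_0$ and $B=\rho K$. The safety constraint of Mukherjee et al. is
$$
D_k:=\sum_{i\le k}\big(V_0-V_c^{b_i}(s_1)\big)\le\rho k\quad\text{for all }k\le K.\tag{1}
$$
We call $D_k$ the *deficit*. A strategy is *safe* if (1) holds with probability at least $1-\delta$ on every instance.

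Let $d^b(x)$ be the probability that $b$ visits $x$. Define the *gap* $g(s,a)=V_c^{\pi_0}(s)-Q_c^{\pi_0}(s,a)\in[-1,1]$. Then $g(s,0)=0$, and telescoping gives $V_0-V_c^b(s_1)=\langle d^b,g\rangle$. We measure performance on instances with $g\ge-\Delta$. The case $\Delta=0$ means that the baseline is the safest policy from every state.

Let $T(x)$ count visits to $x$, and set
$$
w(x)=d^\pi(x)\sigma(x),\qquad F(d)=\sum_{x:\,w(x)>0}\frac{w(x)^2}{d(x)},
$$
where $w\not\equiv0$. So that the certainty-equivalence estimator $Y=\sum_xd^\pi(x)\hat\mu(x)$ is always defined, the learner receives one logged reward for each pair. This only strengthens the lower bounds. Our algorithms use this estimator and choose policies without looking at rewards, so their MSE is
$$
\mathcal L=\mathbb E\sum_x\frac{w(x)^2}{1+T(x)}.\tag{2}
$$

Throughout, we write
$$
\iota=\log\frac{8NK^2}{\delta},\qquad \Lambda=L^2N\iota,\qquad X=\frac N{\rho^2K},\qquad H=1+\frac\Delta\rho .
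$$
The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, which we do not optimize.

**Assumption 1.** $0<\rho\le\frac12$, $0\le\Delta\le\frac12$, $0<\delta\le\frac1{100}$, and $\rho^2K\ge80\iota$.

All results use this assumption. Its last condition lets the learner measure its total deficit to within a fraction of $B$. It implies $B\ge\rho^2K\ge480$. Note also that $H\le1/\rho$.

## 3 Oracles and Lower Bounds

### 3.1 The Informed Oracle

An oracle that knows the constraint means solves
$$
F^*=\min_b\{F(d^b):\langle d^b,g\rangle\le\rho\},\qquad\mathcal L^*=F^*/K.\tag{3}
$$
Write $d^*$ for a minimizing occupancy. Running it is safe on the given instance and has MSE at most $\mathcal L^*$, because $\mathbb E[1/(1+\mathrm{Bin}(K,p))]\le1/(Kp)$.

We study the minimax ratio
$$
R=\sup_{\text{specification}}\ \inf_{\text{safe strategy}}\ \sup_{\text{instance with }g\ge-\Delta}\ \frac{\mathcal L}{\mathcal L^*},
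$$
with $N,L,K,\rho,\Delta,\delta$ fixed. We write $R_{\rm tree}$ or $R_{\rm DAG}$ according to the specifications allowed.

**Remark 1.** Suppose some occupancy $v$ satisfies $v\ge1/B$ everywhere. With deterministic transitions this holds whenever $B\ge N$. Then no design that always satisfies (1) makes (2) smaller than $\mathcal L^*/2$. Indeed, if $\bar d$ is its mean occupancy, Jensen's inequality bounds (2) below by $F(\frac12\bar d+\frac\rho2v)/(2K)$. Completing this mixture with $\pi_0$ makes it feasible for (3).

**Remark 2.** The safe oracle of Mukherjee et al. can be far from (3) even as $K\to\infty$. Take a bandit with $V_0=1$ and $\rho=A^{-2}$. The target is uniform on $A$ non-baseline actions, each with $w=1$. One has gap $1$ and the others have gap $0$. Then $F^*\le2A^2$. The unconstrained optimal policy is uniform, so (1) allows it in at most $K/A$ episodes. Adding $\sqrt K$ exploration episodes, the MSE is at least $(1-\delta)A^2/(A+K/A+\sqrt K)$. The limiting ratio is at least $(1-\delta)/(2\sqrt\rho)$.

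The benchmark (3) does not owe its advantage to being unsafe on other instances.

**Proposition 1.** *For every instance there is a strategy that is safe on all instances and has $\mathcal L\le49\mathcal L^*$ on the given one.*

The proof is in Appendix D.

### 3.2 A Hard Family of Bandits

Define
$$
\Psi=\min\Big\{X,\ H^{2/3}X^{1/3},\ \sqrt{H/\rho}\Big\}.
$$

**Theorem 1 (Lower bound).** *$R_{\rm tree}\gtrsim1+\Psi$. The bound already holds for bandits.*

**Discussion:** When $\Delta=0$, the bound is of order $1+\min\{X^{1/3},\rho^{-1/2}\}$. By Proposition 1, every safe strategy is beaten by a factor of this order, on some instance, by another safe strategy. For $\rho^2K=80\iota$ and $K\ge N^{4/3}$, the factor is $\Omega((N/\iota)^{1/3})$. Hence no choice of variance-aware oracle, and no modification of SaVeR, is uniformly optimal up to a constant.

**Proof (Overview)** Take $\Delta=0$ and give a random fraction $f$ of the actions a small gap. The gap is chosen so that the budget runs out just before these actions can be recognized. The learner must therefore sample a constant fraction of all actions sparingly. The informed oracle economizes only on the costly ones, which gains a factor $1/f$. The limit of $K$ episodes caps its gain at $f^2X$. The two expressions agree at $f=X^{-1/3}$. For $\Delta>0$, we also hide an action that replenishes the budget. The full proof is in Appendix B. ∎

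## 4 Agnostic Algorithm for Tree MDPs

Add a coordinate $\circ$ that counts episodes, with $x_{s_1}=\circ$ and $P(s_1|\circ)=1$. A *design* is a vector $d\ge0$ with $d(\circ)=1$ and
$$
\sum_ad(s,a)\le P(s|x_s)\,d(x_s)\quad\text{for every }s.\tag{4}
$$
Every occupancy is a design. To *follow* $d$, select action $a$ in state $s$ with probability $d(s,a)/(P(s|x_s)d(x_s))$. With the remaining probability, hand the rest of the episode to $\pi_0$. Each pair $x$ is then selected with probability $d(x)$. Inner products include $\circ$ only when both vectors have that coordinate.

The next lemma compares a design planned under prices $p$ with any competitor charged at prices $h$.

**Lemma 1 (Incorrect prices).** *In a tree, let $p>0$, and let $d$ minimize $F(d)\langle p,d\rangle$ over designs. For every design $e$ with $F(e)<\infty$ and every $h\ge0$,*
$$
F(e)\langle h,e\rangle\ \ge\ \frac{F(d)}{\langle p,d\rangle}\Big(\sum_xd(x)\sqrt{p(x)h(x)}\Big)^2,
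$$
*where the sum includes $\circ$.*

Such a $d$ is found by minimizing the convex function $F(d)+\langle p,d\rangle$ over the cone (4) and rescaling.

The algorithm collects noisy *records* for each pair. Suppose that before active episode $k$ the pair $x$ has $q$ records with mean $\hat\theta(x)$, taken to be $0$ if $q=0$. With $z^+=\max\{z,0\}$, set
$$
U_k(x)=\min\Big\{1,\ \hat\theta(x)^++4\sqrt{\iota/(q\vee1)}\Big\}.\tag{5}
$$
Also set
$$
\rho'=\rho+L\Delta,\qquad\kappa=1+\min\Big\{\Big(\frac\Lambda{\rho'B}\Big)^{1/3},\ \sqrt{L/\rho'}\Big\}.
$$

**Algorithm 1 (Pessimistic pricing)**

1. Run $\pi_0$ for $\lceil K/2\rceil$ episodes. Then run *active* episodes $k=1,2,\dots$ by repeating lines 2–4.
2. Set $p_k(\circ)=\kappa^2\rho'$ and $p_k(x)=U_k(x)$. Let $d_k$ minimize $F(d)\langle p_k,d\rangle$ over designs.
3. With probability $1/2$, follow $d_k$. Otherwise draw a uniform level $j\in[L]$ and a uniform sign $\varepsilon$, and probe:
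   - Follow $d_k$ until level $j$.
   - If it selects $(s,a)$ there, play $0$ when $\varepsilon=1$ and $a$ when $\varepsilon=-1$, then follow $\pi_0$.
   - In that case, record for $(s,a)$ the value $2\varepsilon$ times the sum of constraint values from level $j$ onward.
4. Let $\widehat D$ be the sum, over active episodes so far, of $V_0$ minus the episode's observed total constraint value. If $\widehat D\ge B/4$, run $\pi_0$ in all remaining episodes.

We call lines 1 and 4 the *gate*.

**Theorem 2 (Upper bound).** *Algorithm 1 is safe in every tree MDP. On instances with $g\ge-\Delta$, it satisfies $\mathcal L\lesssim(\rho'/\rho)\,\kappa\,\mathcal L^*$. In particular, for $\Delta=0$,*
$$
\mathcal L/\mathcal L^*\lesssim1+\min\big\{(L^2\iota X)^{1/3},\sqrt{L/\rho}\big\}.
$$

**Discussion:** The confidence bounds determine only the design. Safety is enforced through the pooled quantity $\widehat D$, whose error does not grow with $N$. The price of an episode is deliberately inflated by $\kappa^2$, which limits the influence of poorly estimated gaps. Safety holds even if the supplied $\Delta$ is wrong.

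**Proof (Overview)** Lemma 1 bounds the information $1/F(d_k)$ gained in each episode. Summing these bounds gives two losses. Inflating the episode price costs a factor $\kappa$. The confidence widths cost a factor $\sqrt{\Lambda/(\kappa\rho'B)}$. Balancing them gives the cube root. The full proof is in Appendix C. ∎

## 5 Extension to DAG

Mukherjee et al. treat DAGs by reusing their tree recursion as an approximation. In our comparison the two classes have different rates.

**Theorem 3 (DAG bounds).** *For every $\Delta$, including $\Delta=0$,*
$$
1+\min\{X,1/\rho\}\ \lesssim\ R_{\rm DAG}\ \lesssim\ 1+\min\{L^2\iota X,1/\rho\}.
$$
*The lower bound requires $L\ge2$. It holds with deterministic transitions and only one state that has several parent pairs.*

**Proof (Overview)** Many actions lead to the same noisy state, and exactly one is free. The learner exhausts its budget before finding that action. The upper bound uses optimistic constraint values. The proofs are in Appendices B and D. ∎

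**Corollary 1 (Minimax ratio in trees).** $\;1+\Psi\lesssim R_{\rm tree}\lesssim L^2\iota\,(1+\Psi)$.

*Proof.* The lower bound is Theorem 1. If $X\le H$, then $\Psi=X$, because $H\le1/\rho$. The upper bound of Theorem 3 then applies. If $X>H$, then $\Psi=\min\{H^{2/3}X^{1/3},\sqrt{H/\rho}\}\ge H$. Since $\rho'/\rho\le LH$, Theorem 2 gives a ratio $\lesssim L^{4/3}\iota^{1/3}\Psi$. ∎

A tree with at least two actions in each state has depth at most $\log_2N$. For such trees the bounds match up to logarithms.

## 6 Conclusions

Unknown constraint values impose a multiplicative loss on safe policy evaluation. For trees with a safest baseline and $K\ge80\iota/\rho^2$, that loss has three regimes, up to logarithmic and depth factors:

| Episodes | Minimax ratio |
|---|---|
| $K\le N/\sqrt\rho$ | $\rho^{-1/2}$ |
| $N/\sqrt\rho\le K\le N/\rho^2$ | $(N/(\rho^2K))^{1/3}$ |
| $K\ge N/\rho^2$ | $1$ |

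Our upper bounds assume known variances, independent reward and constraint noise, and one logged reward per pair. We have not determined the exact logarithmic and depth factors, or the ratio when $\rho^2K<80\iota$.

## A Appendix

### A.1 Related Works

The model is due to Mukherjee et al. (2024), and its unconstrained version to Mukherjee et al. (2022). Zhu and Kveton (2022), Wan et al. (2022) and Chen et al. (2025) optimize safe behavior policies using side information or offline data. Allocation with known sampling costs is classical (Cochran, 1977). For a bandit without the coordinate $\circ$, Lemma 1 is the Cauchy–Schwarz argument behind that allocation.

Adaptive allocation has mostly been studied with unknown variances. Carpentier and Munos (2012) obtain an additive minimax regret of order $A^{1/3}n^{-4/3}$ for $A$ strata, and Neopane et al. (2024) obtain logarithmic Neyman regret. Our cube root has a different source, since variances are known here. Lin et al. (2026) trade estimation error against reward regret. Saligrama (2026) proves limits on adaptation for uniformly safe controllers. We know of no earlier determination of the ratio $R$.

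Constraint (1) and the idea of banking budget first come from conservative bandits (Wu et al., 2016; Yang et al., 2022). Theorem 3 adapts standard methods: the hidden-arm argument of Auer et al. (2002), and optimistic constrained planning (Efroni et al., 2020) with a banked budget. The probe is a rollout estimate of an advantage, as in Kakade and Langford (2002). Lemma 1 uses the classical superadditivity of parallel sums (Anderson and Duffin, 1969). The new ingredients are the construction in Theorem 1, the tree inequality, and the pricing rule that makes the bounds meet.

### A.2 Previous Results and Probability Tools

**(T1)** Suppose a variable is conditionally Gaussian with variance at most $v$, and its conditional mean lies in an interval of length $r$. By Hoeffding's lemma it is sub-Gaussian with variance proxy $v+r^2/4$. A martingale with $m$ increments of conditional proxy $v$ satisfies $\mathbb P(\max_k|M_k|\ge z)\le2e^{-z^2/(2mv)}$.

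**(T2)** For adapted $\xi_k\in[0,1]$, with probability at least $1-e^{-\iota}$,
$$
\sum_{k\le m}\mathbb E_{k-1}\xi_k\le2\sum_{k\le m}\xi_k+2\iota\quad\text{for all }m.
$$
This is Ville's inequality for $\exp\sum_k(\frac12\mathbb E_{k-1}\xi_k-\xi_k)$. That process is a supermartingale because $e^{-z}\le1-z/2$ on $[0,1]$.

**(T3)** Suppose two environments differ only in the mean of a unit-variance Gaussian observation of action $a$, by an amount $z$. For a bounded stopping time $\tau$ and $E\in\mathcal F_\tau$,
$$
|\mathbb P(E)-\mathbb P'(E)|\le\tfrac12|z|\sqrt{\mathbb E\,T_\tau(a)},
$$
where $T_\tau(a)$ counts plays up to $\tau$. This follows from Pinsker's inequality and the stopped divergence decomposition (Kaufmann et al., 2016, Lemma 1).

## B Proofs of the Lower Bounds

In both constructions $V_0=1/2$. Root action $a$ has constraint mean $1/2-g(a)$ and constraint variance $1$. Later constraint values are zero.

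Draw the reward means independently from $\mathcal N(0,\sigma^2(x))$. Let $\mathbb P_g$ be the resulting law of the interaction with a fixed safe strategy. Given the data, the reward means are independent with variances $\sigma^2(x)/(2+T(x))$. Hence every estimator has prior-averaged MSE at least
$$
\mathbb E_g\sum_x\frac{w(x)^2}{2+T(x)}.\tag{6}
$$
Applying (6) to a one-action bandit gives $R\ge K/(K+2)$. This accounts for the constant term in both lower bounds.

**Lemma 2 (Spending).** *If $g\ge0$, then $\mathbb P_g\big(\sum_ag(a)T(a)>100B\big)\le0.02$.*

*Proof.* Let $a_k$ be the root action in episode $k$. The deficit $D_k$ is nondecreasing and is determined before $a_k$ is drawn. Therefore
$$
\mathbb E_g\sum_kg(a_k)\mathbf 1\{D_k\le B\}=\mathbb E_g\sum_k(D_k-D_{k-1})\mathbf 1\{D_k\le B\}\le B.
$$
With probability at least $0.99$ all the indicators equal one. Markov's inequality finishes the proof. ∎

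**Lemma 3 (Hidden action).** *Let $g\ge0$ have $A$ actions, called decoys, with common gap $u\le\min\{\frac12,10^{-7}A/B\}$. There is a decoy such that lowering its gap by at most $2u$ gives a vector $g'$ with $\mathbb P_{g'}(E)\ge\mathbb P_g(E)-0.03$ for every event $E$.*

*Proof.* Assume $u>0$, since otherwise $g'=g$. Let $\tau$ be the first time the number of decoy plays exceeds $100B/u$, or $K$ if this never happens. Let $G$ be the event that it never happens. Lemma 2 gives $\mathbb P_g(G)\ge0.98$.

At most $101B/u$ decoy plays occur by time $\tau$. Thus some decoy has $\mathbb E_gT_\tau(a)\le101B/(uA)$. Since $E\cap G\in\mathcal F_\tau$, (T3) gives
$$
\mathbb P_{g'}(E)\ge\mathbb P_g(E\cap G)-\sqrt{101uB/A}\ge\mathbb P_g(E)-0.03.\qquad∎
$$

### B.1 Proof of Theorem 1

**Step 1 (Parameters):** Assume $\Psi\ge1$. Put $H_0=\min\{H,\Psi\}$ and $X_0=\Psi^3/H_0^2$. Checking the cases $H_0=H$ and $H_0=\Psi$, and using $H\le1/\rho$, gives
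$$
1\le H_0\le\Psi\le X_0\le X,\qquad\rho\Psi^2\le H_0.
$$
Define
$$
A=\Big\lfloor\frac{X_0\rho^2K}3\Big\rfloor,\quad
t=\Big\lceil\frac{10^5H_0}{\rho\Psi^2}\Big\rceil^2,\quad
\gamma=\frac1{20\sqrt t},\quad
f=\frac{10^4B}{A\sqrt t},\quad
u=10^{-8}\rho(H_0-1).
$$
Because $\rho^2K\ge480$, we have $A\ge X_0\rho^2K/4$ and $2A+1\le N$. Substitution gives
$$
f\le\frac{0.4H_0}{\Psi}<1,\qquad fA\ge\frac{\rho^2K\Psi}{20}\ge16,
$$
$$
u\le\min\{\Delta,10^{-7}A/B\},\qquad\rho+u\ge10^{-8}\rho H_0.
$$

The bandit has the baseline, $A$ target actions, and $A$ decoys of gap $u$. The policy $\pi$ is uniform on the target actions, with reward variances scaled so that each has $w=1$. Independently, each target action is *costly* (gap $\gamma$) with probability $f$, and has gap $0$ otherwise. Let $Z$ be the number of costly actions. Let $\mathbb P$ denote the average of $\mathbb P_g$ over this draw.

**Step 2 (Many actions receive few samples):** We claim that
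$$
\frac1A\sum_{a\text{ target}}\mathbb P(T(a)<t)\ge\frac1{10}.\tag{7}
$$
Fix the other gaps and apply (T3), stopping at the $t$-th play of $a$ or at $K$. Changing whether $a$ is costly changes the probability of $\{T(a)<t\}$ by at most $\gamma\sqrt t/2=1/40$. Hence
$$
\mathbb P(T(a)<t\mid a\text{ costly})\le\mathbb P(T(a)<t)+1/40.
$$

Suppose (7) fails. Then the expected number of costly actions with $T(a)<t$ is at most $fA/8$. By Markov's inequality, this number is below $fA/4$ with probability at least $1/2$. By Chebyshev's inequality, $\mathbb P(Z<fA/2)\le4/(fA)\le1/4$.

With probability at least $1/4$, therefore, at least $fA/4$ costly actions are each played at least $t$ times. On that event,
$$
\sum_ag(a)T(a)\ge\gamma tfA/4=125B.
$$
This contradicts Lemma 2 and proves (7).

**Step 3 (Loss of the learner):** For each realization of $g$, use Lemma 3 to lower one decoy's gap to $-u$. The resulting $g'$ satisfies $g'\ge-\Delta$. Under the average of the laws $\mathbb P_{g'}$, the left side of (7) is at least $0.07$. By (6), the average MSE is at least $0.07A/(t+1)$.

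**Step 4 (Loss of the oracle):** On $g'$, use the following probabilities:

- $1/2$ for the altered decoy;
- $1/(2A)$ for each target action of gap $0$;
- $\min\{1/(2A),(\rho+u/2)/(Z\gamma)\}$ for each costly action;
- the remainder for the baseline.

The deficit per episode is at most $\rho$, so $F^*\le2A^2+2Z^2\gamma/(\rho+u)$. Since $\mathbb EZ^2\le2(fA)^2$,
$$
\mathbb E\mathcal L^*\lesssim\frac{A^2}K+\frac B{H_0t^{3/2}}.
$$

**Step 5 (Combine):** A bound on $\mathcal L/\mathcal L^*$ over all instances also bounds the ratio of their averages. Hence
$$
R_{\rm tree}\gtrsim\min\Big\{\frac K{At},\ \frac{AH_0\sqrt t}B\Big\}.
$$
We have $A\asymp\rho^2K\Psi^3/H_0^2$ and $\sqrt t\asymp H_0/(\rho\Psi^2)$. Both terms are therefore of order $\Psi$. ∎

### B.2 Lower Bound in Theorem 3

Assume $\Psi'=\min\{X,1/\rho\}\ge1$, so that $N\ge480$. The root has the baseline action and $A=N-3$ decoys. The baseline leads to a state $s'$, and every decoy leads to a state $s''$. Each of these two states has one action. The target policy takes a decoy. Only the reward at $s''$ is noisy, and its variance is $1$.

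Give every decoy the gap $u=10^{-8}\rho\Psi'$, which is at most $\min\{\frac12,10^{-7}A/B\}$. By Lemma 2, $s''$ is visited at most $100B/u$ times with probability at least $0.98$. By Lemma 3, this probability is still at least $0.95$ after a suitable decoy's gap is lowered to $0$.

For the altered gaps, $g'\ge0$ and $\mathcal L^*=1/K$. By (6), the average MSE is at least $0.95/(2+100B/u)$. The ratio is thus $\gtrsim uK/B\asymp\Psi'$. ∎

## C Proof of the Tree Upper Bound

### C.1 Proof of Lemma 1

Call a coordinate *relevant* if it or one of its descendants has $w>0$. By (4), every design with finite $F$ is positive on relevant coordinates. Setting all other coordinates to zero preserves (4) and $F$. Since $p>0$, the minimizer $d$ vanishes on them.

For $t>0$ and $y,z>0$, define
$$
\psi_t(y,z)=\Big(\frac1y+\frac tz\Big)^{-1}=\min_{0\le\lambda\le1}\Big\{(1-\lambda)^2y+\frac{\lambda^2z}t\Big\}.
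$$
As a minimum of linear functions with nonnegative coefficients, $\psi_t$ is monotone, homogeneous and superadditive. Put $d_t(x)=\psi_t(d(x),e(x))$ on relevant coordinates, and $d_t(x)=0$ elsewhere. Summing over the relevant actions of a state that has any,
$$
\sum_ad_t(s,a)\le\psi_t\Big(\sum_ad(s,a),\sum_ae(s,a)\Big)\le P(s|x_s)\,d_t(x_s).
$$
The last step uses the fact that $s$ has a single parent. Thus $(1+t)d_t$ is a design.

The objective $F(\cdot)\langle p,\cdot\rangle$ is invariant under scaling. With sums over relevant coordinates,
$$
F(d_t)=F(d)+tF(e),\qquad\langle p,d_t\rangle=\langle p,d\rangle-t\sum_x\frac{p(x)d(x)^2}{e(x)}+O(t^2).
$$
Optimality of $d$ as $t\downarrow0$ gives
$$
F(e)\langle p,d\rangle\ge F(d)\sum_x\frac{p(x)d(x)^2}{e(x)}.
$$
Multiplying by $\langle h,e\rangle$ and applying Cauchy–Schwarz proves the lemma. ∎

### C.2 Proof of Theorem 2

We use Lemmas 4–6 of Appendix E. Safety follows from Lemma 4.

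**Step 1 (Sampling rule):** Let $b_k$ be the policy in active episode $k$. It follows $d_k$ with probability $1/2$, so $d^{b_k}\ge d_k/2$. It plays a non-baseline pair $x$ with probability at most $d_k(x)$. Its deficit is therefore at most $c_k:=\langle d_k,g^+\rangle$.

A record for $x$ is produced with probability $d_k(x)/(2L)$. The records for $x$ are i.i.d. with mean $g(x)$. Given the sign and the trajectory, a record is Gaussian with mean in $[-2,2]$ and variance at most $4$. By (T1), its variance proxy is at most $8$. Thus Lemma 5 applies with $\theta=g$.

Work on the events of Lemmas 4 and 5. Together they have probability at least $1-\delta/K$. Let $m$ be the number of active episodes, and put
$$
\Gamma=\sum_{k\le m}c_k,\qquad W=\sum_{k\le m}\langle d_k,U_k-g^+\rangle,\qquad Q=m\kappa\rho'+\Gamma.
$$

**Step 2 (Stopping):** If the gate closes, then $\Gamma\ge B/8$ by Lemma 4. Otherwise $m=\lfloor K/2\rfloor$. In both cases $Q\ge B/8$.

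**Step 3 (Information per episode):** Apply Lemma 1 with $e=d^*$, $h(\circ)=\rho'$ and $h(x)=g(x)^+$. Since $g\ge-\Delta$, we have $\langle d^*,g^+\rangle\le\rho+L\Delta$. Hence $\langle h,e\rangle\le2\rho'$. Since $U_k\ge g^+$,
$$
\frac1{F(d_k)}\ge\frac1{2\rho'F^*}\cdot\frac{(\kappa\rho'+c_k)^2}{\kappa^2\rho'+\langle d_k,U_k\rangle}.
$$
Summing and applying Cauchy–Schwarz,
$$
\sum_{k\le m}\frac1{F(d_k)}\ge\frac1{2\rho'F^*}\cdot\frac{Q^2}{m\kappa^2\rho'+\Gamma+W}.\tag{8}
$$

**Step 4 (Confidence widths):** Since $\kappa\ge1$, we have $m\kappa^2\rho'+\Gamma\le\kappa Q$. Also $m\le Q/(\kappa\rho')$. By the definition of $\kappa$, one of two cases holds.

- If $\kappa^3\ge\Lambda/(\rho'B)$, Lemma 5 and Step 2 give
$$
W\le68\sqrt{\frac{\Lambda Q}{\kappa\rho'}}\le68Q\sqrt{\frac{8\Lambda}{\kappa\rho'B}}\le193\kappa Q.
$$
- If $\kappa^2\ge L/\rho'$, then $W\le Lm\le\kappa Q$.

The last denominator in (8) is therefore at most $194\kappa Q$.

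**Step 5 (Combine):** Using $Q\ge B/8$ and $d^{b_k}\ge d_k/2$,
$$
\sum_k\frac1{F(d^{b_k})}\ge\frac B{6208\,\kappa\rho'F^*}=\frac\rho{6208\,\kappa\rho'\mathcal L^*}.
$$
Lemma 6 now gives the theorem. ∎

## D Remaining Upper Bounds

**Upper bound in Theorem 3.** First consider running an unconstrained minimizer of $F$ with probability $\rho$ in each episode, and $\pi_0$ otherwise. This always satisfies (1) and has MSE at most $\mathcal L^*/\rho$.

For the other bound, let $m\ge0$ be the largest integer with $\rho m+68\sqrt{\Lambda m}\le B$. Maximality gives
$$
\frac K{m+1}\le2+\frac{136^2\Lambda}{\rho^2K}.
$$
Run $\pi_0$ for $K-m$ episodes. In each remaining episode, record the constraint value at one uniformly drawn level, and form $U_k$ by (5). Play an occupancy $d_k$ that minimizes $F$ subject to $\langle d_k,U_k\rangle\ge V_0-\rho$. Play $\pi_0$ if none is feasible.

Lemma 5 applies with $\theta=\mu^c$. On its event $d^*$ is feasible, so $F(d_k)\le F^*$. After $j$ active episodes, the deficit is at most
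$$
\rho j+68\sqrt{\Lambda m}\le\rho(j+K-m).
$$
The strategy is therefore safe. If $m\ge1$, Lemma 6 gives $\mathcal L\le2F^*/m+\mathcal L^*$. If $m=0$, then $\mathcal L\le\sum_xw(x)^2\le F^*$. In both cases $\mathcal L/\mathcal L^*\le1+4K/(m+1)\lesssim1+L^2\iota X$. ∎

**Proof of Proposition 1.** Use the gate. In active episodes, run the given instance's $d^*$ with probability $1/8$, and $\pi_0$ otherwise. Lemma 4 gives safety on all instances. On the given instance the deficit never exceeds $B/16$, so the gate stays open on the event of Lemma 4. Lemma 6 then applies with $J=K/(24F^*)$. ∎

## E Support Lemmas

**Lemma 4 (Gate).** *Use the gate with any active policies that ignore the rewards and constraint values of the current episode. With probability at least $1-\delta/(2K)$, we have $|\widehat D-D|<B/8$ throughout. On this event (1) holds, and the deficit is at least $B/8$ if the gate closes.*

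*Proof.* By (T1), $\widehat D-D$ is a martingale with at most $K/2$ increments of proxy $5/4$. The failure probability is at most $2e^{-\rho^2K/80}\le2e^{-\iota}\le\delta/(2K)$.

On the stated event, each active episode begins with $D<3B/8$ and adds at most $1$. Thus $D\le B/2$ throughout. The deficit is zero for the first $\lceil K/2\rceil$ episodes, and $\rho k\ge B/2$ afterwards. This proves (1). The last claim follows from $\widehat D\ge B/4$. ∎

**Lemma 5 (Estimates).** *Suppose each active episode produces at most one record. Suppose it is a record for $x$ with conditional probability at least $d_k(x)/(2L)$, where $d_k\ge0$ is predictable and sums to at most $L$ over pairs. Suppose the records for $x$ are i.i.d. with mean $\theta(x)\in[-1,1]$ and variance proxy $8$. With probability at least $1-\delta/(2K)$, for all $k$ and $m$,*
$$
U_k\ge\theta^+,\qquad\sum_{k\le m}\langle d_k,U_k-\theta^+\rangle\le\min\{Lm,\ 68\sqrt{\Lambda m}\}.
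$$

*Proof.* Except with probability $2NKe^{-\iota}$, we have $|\hat\theta(x)-\theta(x)|\le4\sqrt{\iota/(q\vee1)}$ for all pairs and all record counts $q$. Then $0\le U_k-\theta^+\le r_k$, where $r_k(x)=\min\{1,8\sqrt{\iota/(q\vee1)}\}$. This gives the bound $Lm$, which implies the other bound when $m\le\iota$.

Let $\xi_k=r_k(x)$ if episode $k$ produces a record for $x$, and $\xi_k=0$ if it produces none. Since $\sum_{i=0}^{q-1}(i\vee1)^{-1/2}\le2\sqrt q$, Cauchy–Schwarz gives $\sum_{k\le m}\xi_k\le16\sqrt{\iota Nm}$. By (T2), except with probability $e^{-\iota}$,
$$
\sum_{k\le m}\langle d_k,r_k\rangle\le2L\sum_{k\le m}\mathbb E_{k-1}\xi_k\le64L\sqrt{\iota Nm}+4L\iota.
$$
For $m>\iota$ this is at most $68\sqrt{\Lambda m}$. Finally, $(2NK+1)e^{-\iota}\le\delta/(2K)$. ∎

**Lemma 6 (From information to MSE).** *Suppose policies are chosen without looking at rewards. If $\sum_k1/F(d^{b_k})\ge J$ with probability at least $1-1/K$, for a deterministic $J>0$, then $\mathcal L\le2/J+\mathcal L^*$.*

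*Proof.* Call this event $G$. Define predictable weights
$$
\omega_k=\min\Big\{\frac1{JF(d^{b_k})},\ 1-\sum_{i<k}\omega_i\Big\}.
$$
They sum to at most one, and to exactly one on $G$. Terms with $\omega_k=0$ are omitted below.

Fix $x$ with $w(x)>0$, and put $z_k=\omega_k\mathbf 1\{\text{episode }k\text{ visits }x\}/d^{b_k}(x)$. The numbers $1-\sum_kz_k,z_1,\dots,z_K$ sum to one, and at most $1+T(x)$ of them are nonzero. On $G$, Cauchy–Schwarz therefore gives
$$
\frac1{1+T(x)}\le\Big(\sum_k(\omega_k-z_k)\Big)^2+\sum_kz_k^2.
$$
The variables $\omega_k-z_k$ are martingale differences. Hence each term on the right has expectation at most $\mathbb E\sum_k\omega_k^2/d^{b_k}(x)$.

Multiplying by $w(x)^2$ and summing, $G$ contributes at most $2\mathbb E\sum_k\omega_k^2F(d^{b_k})\le2/J$ to (2). Its complement contributes at most $\sum_xw(x)^2/K\le\mathcal L^*$. ∎
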